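# Online Value Iteration in Adiabatic Markov Decision Processes: Resonances and the Optimal Regret Exponent

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In an adiabatic Markov Decision Process (MDP), the transition matrices move from $P_0$ to $P_f$ according to a non-increasing schedule $\Phi$. A natural controller performs one step of Value Iteration per period and immediately plays the resulting decision rule. We study the reward this controller collects when no ergodicity is assumed. For every schedule we find the best regret exponent that can be guaranteed over all finite MDPs, and we show that the controller attains it, after the usual aperiodicity transformation. No policy that is unaware of the horizon has a better exponent, even if it knows the future environment. For $\Phi(n)=(n+1)^{-\alpha}$, the exponent is the distance from $1$ to the nearest integer multiple of $\alpha$. It vanishes at $\alpha=1,1/2,1/3,\dots$, and at each of these resonances there is a queuing system in which the controller loses almost all of the available reward.

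## 1 Introduction

### 1.1 Adiabatic Markov Decision Process

A Markov Decision Process describes a controller whose actions earn rewards and influence the next state of a system. Duong, Nguyen-Huu and Nguyen [1] modeled a changing environment by giving each decision rule $d$ the transition matrices
$$P_n^d=\Phi(n)P_0^d+(1-\Phi(n))P_f^d,\qquad \Phi(n)\to0. \tag{1}$$
They proposed to compute $v_{n+1}=\max_d\{r^d+P_n^dv_n\}$ at time $n$ and to apply the maximizing rule $d_n$ at once. Under a span contraction hypothesis, they bounded the distance from $v_n/n$ to the optimal average reward of $P_f$.

### 1.2 Two Directions of Time

The vector $v_n$ is the reward of playing $d_{n-1},\dots,d_0$ in an environment that runs backwards. The controller plays $d_0,d_1,\dots$ forwards. Fast mixing makes the order unimportant. Without it, some transitions become rarer as $\Phi$ decreases, and the two rewards can be very different. We ask: *for which schedules is the forward reward nearly optimal, and at what rate?*

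The answer is not monotone in the speed of the schedule. A transition that needs $j$ perturbed moves takes a time of order $\Phi(n)^{-j}$, while $v_n$ looks $n$ steps ahead. Trouble arises when these two times are comparable for some integer $j$. We call this a resonance.

### 1.3 Related Work

Federgruen and Schweitzer [2] studied Value Iteration with converging parameters, including the undiscounted case with geometric convergence. Hernández-Lerma [3] proved average optimality of the resulting online policy under ergodicity assumptions. These are the closest results that we know.

Recent guarantees for changing environments also impose recurrence conditions. Gajane, Ortner and Auer [4] assume finite diameters. Zhang, Nakahira and Qu [5] use forecasts and a multi-step span contraction, and note that regret can be linear without it. Lee and Ryu [6] and Zurek and Chen [7] obtain rates for multichain Value Iteration in a fixed environment.

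Our proofs borrow from two areas. For a frozen perturbation, the hierarchy of time scales is classical [8, 9]. We handle it with the algebraic approach of Bewley and Kohlberg [10] and Jeroslow's asymptotic linear programming [11]. To control the increments of $v_n$, we use a version of the coin theorem for bounded-width branching programs, due to Brody and Verbin [12] and refined by Steinke, Vadhan and Wan [13, Theorem 1.5].

### 1.4 Our Contribution

Write $\Phi(n)=n^{-\alpha_n}$ for $n\ge2$, and define
$$\delta(\Phi)=\liminf_{n\to\infty}\ \min_{j=0,1,2,\dots}|1-j\alpha_n|\ \in[0,1]. \tag{2}$$
We prove that $\delta(\Phi)$ is the optimal regret exponent, for every positive non-increasing schedule tending to zero.

- For each $\sigma<\delta(\Phi)$ and every finite MDP, the normalized regret of online Value Iteration from time $m$ on is $O(m^{-\sigma})$, uniformly in the horizon (Theorem 2).
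- For each $\sigma>\delta(\Phi)$, there is an MDP in which no policy has this guarantee (Theorem 3).
- At a resonance, the controller can earn an arbitrarily small fraction of the reward of a stationary policy (Theorem 4).

For example, $\alpha=2/5,\ 1/2,\ 2/3,\ 1,\ 2$ give the exponents $1/5,\ 0,\ 1/3,\ 0,\ 1$. The schedule may have jumps, and nothing is assumed about chain structure or diameter.

Section 2 contains background estimates. Section 3 formulates the problem and proves the upper bound. Section 4 obtains the lower bounds from a queuing system, and Section 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Definitions

The state set $S$ has $N$ elements, the action sets are finite, and $|r(s,a)|\le M$. We use the maximum norm. Inequalities, maxima and absolute values of vectors are taken coordinatewise.

A *Bellman operator* is a map $Tx=\max_d\{r^d+P^dx\}$. It is convex and nonexpansive [14].

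**Definition 1.** *A Bellman operator is $\kappa$-lazy if $p(s|s,a)\ge\kappa>0$ for all $s,a$. It is a cost operator if $r=-c$ with $c\ge0$. Two cost operators are $\eta$-close if each cost and each transition probability of either is at most $e^\eta$ times the corresponding number of the other.*

In Propositions 1–5 we fix $n\ge1$, and constants depend only on $N$, $\kappa$ and, where it appears, $\varepsilon$. Later constants may also depend on the model, the schedule, the initial vector and the exponent. They never depend on time indices or on the policy.

### 2.2 Processes with Few Values

The martingale case of the next result is essentially the bound of [12, 13]. We need to allow a drift, so we give a direct proof.

**Proposition 1 (Coin bound).** *Let $Z_0,\dots,Z_\ell$, with $\ell\le n$, be an adapted process on a finite probability space. Suppose that $Z_0$ is constant, $|Z_i|\le1$, and each $Z_i$ takes at most $N$ values. Put $\theta_i=\mathbb E[Z_{i+1}-Z_i\mid\mathcal F_i]$. Then*
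$$\mathbb E\sum_{i<\ell}|Z_{i+1}-Z_i|\le C(\log 2n)^N\Big(1+\mathbb E\sum_{i<\ell}|\theta_i|\Big).$$

*Proof.* See Appendix A.

Given stochastic matrices $Q_0,\dots,Q_{\ell-1}$, their *backward chain from $s$* starts at $Y_\ell=s$ and draws $Y_i$ from $Q_i(Y_{i+1},\cdot)$. The law of $Y_i$ is the row vector $\mu_i=\mu_{i+1}Q_i$.

**Proposition 2.** *There is $\Lambda=C(\log2n)^N\ge1$ with the following property. Let $\ell\le n$, let the $Q_i$ have diagonal entries at least $\kappa$, and let $\|x_0\|,\dots,\|x_\ell\|\le D$. Put $\Delta=\sum_{i<\ell}\mu_{i+1}(x_{i+1}-Q_ix_i)^+$. Then both*
$$\sum_{i<\ell}\mu_{i+1}|x_{i+1}-x_i|\qquad\text{and}\qquad\sum_{i<\ell}\mathbb E|x_i(Y_i)-x_i(Y_{i+1})|$$
*are at most $\Lambda(D+\Delta)$.*

*Proof.* The sum $\sum\mu_{i+1}(x_{i+1}-Q_ix_i)$ telescopes to a number at least $-2D$. Hence $\sum\mu_{i+1}|x_{i+1}-Q_ix_i|\le2D+2\Delta$. Proposition 1, applied to $x_i(Y_i)/D$ in decreasing order of $i$, gives
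$$\sum\mathbb E|x_{i+1}(Y_{i+1})-x_i(Y_i)|\le C(\log2n)^N(D+\Delta).$$
Given $Y_{i+1}$, the event $Y_i=Y_{i+1}$ has probability at least $\kappa$. Restricting to it gives the first bound. The triangle inequality then gives the second. ∎

### 2.3 Value Iteration with a Fixed Operator

**Proposition 3.** *Let $T$ be $\kappa$-lazy, $x_{i+1}=Tx_i$ and $\ell\le n$. Then, with $\Lambda'=C\Lambda\log2n$,*
$$\sum_{i<\ell}\|x_{i+1}-x_i\|\le\Lambda'\max_{i,j\le\ell}\|x_i-x_j\|.$$

*Proof.* See Appendix B.

## 3 Online Value Iteration in an Adiabatic Environment

### 3.1 Preliminaries on Adiabatic Evolution

The next two propositions extend Proposition 3 to operators that change with time.

**Proposition 4 (Relative perturbations).** *For $i<\ell\le n$, let $T_i$ and $T_i'$ be $\eta$-close, $\kappa$-lazy cost operators, where $\eta\le1/(4\Lambda)$. Let $x_{i+1}=T_ix_i$, $x'_{i+1}=T_i'x'_i$ and $x_0=x_0'$. If $\|x_i\|\le D$ for all $i\le\ell$, then $\|x_i-x_i'\|\le40\eta\Lambda D$ for all $i\le\ell$.*

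**Proposition 5 (Length of an adiabatic orbit).** *Let $T_0,\dots,T_{n-1}$ be $\kappa$-lazy cost operators such that $T_i$ and $T_{i+1}$ are $\eta_i$-close. Suppose $z_{i+1}=T_iz_i+e_i$, where $\|z_i\|\le D$ for $i\le n$ and $\sum\|e_i\|\le D$. Then, for every $\varepsilon>0$,*
$$\sum_{i<n}\|z_{i+1}-z_i\|\le Cn^\varepsilon\Big(1+\sum\eta_i\Big)D.$$

*Proofs.* See Appendix B.

We also need approximate optimality equations for times between $\phi^{-k}$ and $\phi^{-k-1}$. Write $P(\phi)=\phi P_0+(1-\phi)P_f$.

**Proposition 6.** *Let $k\ge0$ be an integer. There are a vector $g$, a decision rule $d^*$, and vectors $f(\phi),h(\phi)$ of rational functions such that, as $\phi\downarrow0$,*
$$f(\phi)=g+O(\phi),\qquad h(\phi)=O(\phi^{-k}).$$
*Moreover, $F^d=(P^d(\phi)-I)f$ and $H^d=r^d+(P^d(\phi)-I)h-g$ satisfy*
$$F^d\le C\phi^{k+1},\quad H^d\le C\phi\quad\text{for all }d,\qquad |F^{d^*}|\le C\phi^{k+1},\quad|H^{d^*}|\le C\phi. \tag{3}$$

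*Proof.* Put $\lambda=\phi^{k+1/2}$. Let $V$ be the normalized optimal value for the discount factor $1/(1+\lambda)$, so that
$$V=\max_d\{r^d+\lambda^{-1}(P^d(\phi)-I)V\},\qquad\|V\|\le M.$$
The value of each decision rule is a bounded rational function of $\sqrt\phi$. Hence one rule $d^*$ is optimal for all small $\phi$, and $V$ has a limit $g$.

For fixed $\phi$, consider the linear program in $(f,h,t)$ that minimizes $t$ subject to
$$\|f-g\|\le t,\qquad\phi^{k+1}\|h\|\le t,$$
$$F^d\le t\phi^k,\quad H^d\le t\quad\text{for all }d,\qquad F^{d^*}\ge-t\phi^k,\quad H^{d^*}\ge-t.$$
The point $f=V$, $h=V/\lambda$, $t=\|V-g\|+2M\sqrt\phi$ is feasible, so the optimal value tends to zero.

The feasible set contains no line, so the optimum is attained at a vertex. By Cramer's rule, every vertex is the value of one of finitely many rational vector functions of $\phi$. A rational function has constant sign near $0+$, so one of these functions is optimal for all small $\phi$. Its coordinate $t(\phi)$ is rational and tends to zero. Therefore $t(\phi)=O(\phi)$, which gives all the assertions. ∎

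### 3.2 Problem Formulation

#### 3.2.1 The Online Policy

From now on $\Phi$ is positive and non-increasing, with $\Phi(0)=1$ and $\Phi(n)\to0$. The state $X_n$ moves according to (1).

Choose $\omega\in(0,1]$ and put $\hat P=(1-\omega)I+\omega P$. Starting from any $v_0$, the controller computes
$$v_{n+1}=\max_d\{r^d+\hat P_n^dv_n\} \tag{4}$$
and plays any maximizer $d_n$ at time $n$. We call this the *online policy*.

We require $\hat p_f(s|s,a)>0$ for all $s,a$. Any $\omega<1$ achieves this in every MDP, and affects only the computation. If $P_f$ already has positive diagonal, as in the queues of [1], we may take $\omega=1$, which is exactly the scheme of [1].

**A Simple Example.** Some such requirement is needed even when $P_0=P_f$. Let $S=\mathbb Z_3$. The action *advance* moves $s$ to $s+1$ with reward $0$. The action *shuffle* moves to a uniform state with reward $-1/6$. Take $\omega=1$ and $v_0=(1,0,0)$.

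By induction, $v_n(s)=1$ if $s+n\equiv0$, and otherwise $v_n(s)=u_n$, where $u_0=0$ and $u_{n+1}=1/6+2u_n/3>u_n$. The controller therefore advances only when $X_n+n+1\equiv0$, which cannot happen twice in a row. Its long-run average reward is at most $-1/12$, although $v_n/n$ converges to the optimal value $0$.

#### 3.2.2 Regret

For a policy $\pi$, possibly randomized and history dependent, put
$$J^\pi(m,n,s)=\mathbb E^\pi\Big[\sum_{i=m}^{n-1}r(X_i,a_i)\ \Big|\ X_m=s\Big],\qquad J^*=\max_\pi J^\pi.$$
The benchmark $J^*$ knows both the future environment and the horizon $n$.

In a multichain model an early mistake can be irreversible. We therefore measure the loss from time $m$ on, from the worst state and at the worst horizon:
$$R^\pi(m)=\sup_{n>m}\ \max_s\ \frac{J^*(m,n,s)-J^\pi(m,n,s)}{n}. \tag{5}$$
The policy $\pi$ may depend on $m$, on the model and on the entire schedule, but not on $n$. We write $J^{\rm on}$ and $R^{\rm on}$ for the online policy.

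### 3.3 Main Results

Let $0<\sigma<\delta(\Phi)$, and let $k_n$ be the largest $j$ with $n\Phi(n)^j\ge1$. By (2), for large $n$,
$$n\Phi(n)^{k_n}\ge n^\sigma,\qquad n\Phi(n)^{k_n+1}\le n^{-\sigma}.$$
Then $(n+1)\Phi(n+1)^{k_n+1}\le2n^{-\sigma}<1$, so $k_{n+1}\le k_n$. Thus $k_n$ is eventually a constant $k$, and for large $n$,
$$\Phi(n)^{-k}\le n^{1-\sigma},\qquad\Phi(n)^{k+1}\le n^{-1-\sigma},\qquad\Phi(n)\le n^{-\sigma}. \tag{6}$$
The last inequality follows by multiplying the first two.

Let $g,f,h,F,H$ be given by Proposition 6 for this $k$ and the matrices $\hat P$. They do not depend on $\sigma$. Near $0+$, the function $f$ is Lipschitz and each coordinate of $h$ is monotone.

**Theorem 1 (Main Result 1).** *For every finite adiabatic MDP and every $0<\sigma<\delta(\Phi)$, the iterates (4) satisfy*
$$\sum_{i<n}\|v_{i+1}-v_i-g\|\le Cn^{1-\sigma}.$$

*Proof.* We may ignore finitely many indices. Put $\phi_i=\max\{\Phi(i),i^{-2}\}$. This sequence is non-increasing and also satisfies (6). Define
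$$y_i=if(\phi_i)+h(\phi_i),\qquad z_i=v_i-y_i.$$
By the properties of $f$ and $h$, and summation by parts,
$$\sum_{i<n}\|y_{i+1}-y_i-g\|\le C\sum_{i<n}\big(\phi_i+i(\phi_i-\phi_{i+1})\big)+C\phi_n^{-k}\le Cn^{1-\sigma}. \tag{7}$$

Since $\|v_i\|=O(i)$, replacing $\Phi(i)$ by $\phi_i$ in (4) causes an error $O(1/i)$. Hence
$$v_{i+1}=y_i+g+\max_d\{iF^d(\phi_i)+H^d(\phi_i)+\hat P^d(\phi_i)z_i\}+O(1/i).$$
Let $T_i$ be the cost operator with transitions $\hat P(\phi_i)$ and costs
$$c_i=iF(\phi_i)^-+H(\phi_i)^-,$$
where the superscript denotes the negative part. By (3) and (6), the discarded positive parts are $O(i^{-\sigma})$, and so is $\|T_i0\|$. Together with (7) and nonexpansiveness, this gives
$$z_{i+1}=T_iz_i+e_i,\qquad\sum_{i<n}\|e_i\|\le Cn^{1-\sigma},\qquad\|z_n\|\le Cn^{1-\sigma}.$$

Near $0+$, each entry of $F^-$, $H^-$ and $\hat P$ is either identically zero or a positive rational function. In the latter case its logarithm is a Lipschitz function of $\log\phi$. Thus $T_i$ and $T_{i+1}$ are $\eta_i$-close, where
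$$\eta_i=C\log\frac{(i+1)\phi_i}{i\,\phi_{i+1}},\qquad\sum_{n\le i<2n}\eta_i\le C\log n.$$
These operators are $\kappa$-lazy for a fixed $\kappa>0$. Proposition 5 gives
$$\sum_{n\le i<2n}\|z_{i+1}-z_i\|\le Cn^{1-\sigma+\varepsilon}$$
for every $\varepsilon>0$. Summing over dyadic intervals and adding (7) proves the theorem with $\sigma-\varepsilon$ in place of $\sigma$. This suffices, since $\sigma<\delta(\Phi)$ was arbitrary. ∎

**Comments on Theorem 1.** The theorem implies $\|v_n/n-g\|=O(n^{-\sigma})$. As the example in Section 3.2.1 shows, that estimate alone does not control the forward reward. We need the norm inside the sum.

**Theorem 2 (Main Result 2).** *For every finite adiabatic MDP and every $0<\sigma<\delta(\Phi)$, there is $C$ such that, for all $n>m\ge1$ and all $s$,*
$$(n-m)g(s)-Cnm^{-\sigma}\le J^{\rm on}(m,n,s)\le J^*(m,n,s)\le(n-m)g(s)+Cnm^{-\sigma}.$$
*In particular, $R^{\rm on}(m)=O(m^{-\sigma})$.*

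*Proof.* We may assume that $m$ is large. Fix any policy, started at $X_m=s$, and put
$$G_i=\mathbb E g(X_i),\qquad\rho_i=\mathbb E r(X_i,a_i),$$
$$U_n=\sum_{i=m}^{n-1}(\rho_i-G_i),\qquad\Theta_n=\sum_{i=m}^{n-1}\frac{\rho_i-G_i}{i}.$$
For deterministic vectors $x_i$, telescoping gives
$$\sum_{i=m}^{n-1}\mathbb E\big[\big((\hat P_i^{a_i}-I)x_i\big)(X_i)\big]=\omega\big(\mathbb Ex_n(X_n)-x_m(s)\big)+O\Big(\sum_{i=m}^{n-1}\|x_{i+1}-x_i\|\Big). \tag{8}$$

First take $x_i=f(\Phi(i))$. By (3) and (6),
$$G_n-G_m\le C\sum_{i\ge m}\Phi(i)^{k+1}+C\Phi(m)\le Cm^{-\sigma}. \tag{9}$$
Next take $x_i=h(\Phi(i))$. Then
$$U_n\le C\sum_{i=m}^{n-1}\Phi(i)+C\Phi(n)^{-k}\le Cn^{1-\sigma}. \tag{10}$$
The total reward is $U_n+\sum_{i=m}^{n-1}G_i$, so (9) and (10) prove the upper bound on $J^*$. They hold for every $n$, and summation by parts in (10) gives
$$\Theta_n=\frac{U_n}{n-1}+\sum_{m<i<n}\frac{U_i}{i(i-1)}\le Cm^{-\sigma}. \tag{11}$$

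Now let the policy be the online policy, and take $x_i=v_i/i$. We have
$$(\hat P_i^{d_i}-I)x_i=\frac{v_{i+1}-v_i-r^{d_i}}{i},\qquad x_{i+1}-x_i=\frac{v_{i+1}-v_i-x_i}{i+1}.$$
Theorem 1 gives $x_i=g+O(i^{-\sigma})$. Summed over dyadic intervals, it also gives
$$\sum_{i\ge m}\frac{\|v_{i+1}-v_i-g\|}{i}\le Cm^{-\sigma}.$$
Hence (8) becomes
$$\Theta_n+\omega(G_n-G_m)=O(m^{-\sigma}).$$

By (9) and (11), each of the two terms on the left is at most $Cm^{-\sigma}$. Both are therefore $O(m^{-\sigma})$ in absolute value, uniformly in $n$. Consequently $G_i=g(s)+O(m^{-\sigma})$, and
$$U_n=\sum_{i=m}^{n-1}i(\Theta_{i+1}-\Theta_i)=O(nm^{-\sigma}).$$
This proves the lower bound on $J^{\rm on}$. ∎

**Comments on Theorem 2.** The controller uses only the current transition probabilities. It does not know $P_f$, $\Phi$, $k$ or the horizon. If $g$ is a constant vector, the late start is unnecessary: applying the theorem on dyadic intervals gives
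$$J^*(0,n,s)-J^{\rm on}(0,n,s)=O(n^{1-\sigma}).$$

## 4 Application: Resonances in a Queuing System

### 4.1 MDP Formulation

A receiver must hold $K$ packets in its buffer to establish a link. The states are $0,\dots,K$. State $K$ is absorbing and pays $1$ per period.

In a state $s<K$, exactly one of three events occurs in period $i$:

- the buffer is flushed to $0$, with probability $1/2$;
- a packet arrives, with probability $p_i=\varepsilon\Phi(i)$, where $0<\varepsilon\le1/2$;
- nothing happens.

The action *listen* pays $0$ and stores an arriving packet. The action *sleep* pays $b\in(0,1)$ and loses it. This model has the form (1), and $P_f$ has positive diagonal.

### 4.2 A Lower Bound for All Policies

**Proposition 7.** *Take $\varepsilon=1/2$ and $b=2^{-K-10}$. There is $c>0$ such that, for all large $m$ with $\Phi(4m)^K\ge\Phi(m)^K/16$, every policy satisfies*
$$R^\pi(m)\ge c\min\Big\{m\Phi(m)^K,\ \frac1{m\Phi(m)^K}\Big\}.$$

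*Proof.* Put $\lambda=\Phi(m)^K$ and
$$t=\lfloor\min\{m,b/(2\lambda)\}\rfloor,\qquad t'=\lfloor1/\lambda\rfloor,\qquad n=m+t+K+t'.$$
We show that no policy is good at both horizons $m+t$ and $n$.

Start from state $0$ at any time from $m$ on, under any policy. Induction on time gives $\Pr(X_i=s)\le\Phi(m)^s$ for $s<K$. So the probability of absorption in any given period is at most $\lambda/2$. In particular, the expected reward of the next $t'$ periods falls short of $t'$ by at least
$$(1-b)t'/2\ge1/(8\lambda). \tag{12}$$

Now start at $X_m=0$. Let $\chi$ be the expected number of periods in $[m,m+t)$ in which $\pi$ sleeps at state $0$.

*The short horizon.* Always sleeping earns $bt$. For large $m$, the policy $\pi$ earns at most
$$b\chi+btK\Phi(m)+t^2\lambda/2\le b\chi+bt/2.$$
Its loss is at least $b(t/2-\chi)$.

*The long horizon.* Write $J_i(s)=J^*(i,n,s)$, and fix $m\le i<m+t$. At time $i+1$, start two queues at states $1$ and $0$, driven by the same events. The second plays optimally. The first listens for $K-1$ periods and afterwards copies the actions of the second.

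The first queue is never shorter than the second. Its reward is never smaller, except by at most $b$ in each of those $K-1$ periods. If $K-1$ arrivals are followed by a flush, the queues are at $K$ and $0$, with at least $t'$ periods left. By (12),
$$J_{i+1}(1)-J_{i+1}(0)\ge\frac{p_{i+1}\cdots p_{i+K-1}}{16\lambda}-Kb.$$
The hypothesis gives $p_i\cdots p_{i+K-1}\ge2^{-K-4}\lambda$. Hence the advantage of listening over sleeping at state $0$ is
$$p_i\big(J_{i+1}(1)-J_{i+1}(0)\big)-b\ge4b-Kbp_i-b\ge2b.$$
The loss of a policy is the expected sum of the optimality gaps of its actions. At horizon $n$ it is therefore at least $2b\chi$.

One of the two losses is at least $bt/4$. Both horizons are $O(\max\{m,1/\lambda\})$, and the result follows. ∎

**Theorem 3 (Main Result 3).** *For every schedule $\Phi$ and every $\sigma>\delta(\Phi)$, there is a finite adiabatic MDP, with $P_f$ of positive diagonal, such that*
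$$\inf_\pi R^\pi(m)\ge m^{-\sigma}\quad\text{for infinitely many }m.$$

*Proof.* Write $\delta=\delta(\Phi)$. There are three cases.

*Case 1: $\delta<1$ and $\liminf\alpha_n>0$.* The minimizing integers in (2) are bounded. Hence $\liminf|1-K\alpha_n|=\delta$ for a fixed $K\ge1$. Put
$$\psi_l=\log_4\big(4^l\Phi(4^l)^K\big).$$
Monotonicity gives $\psi_{l+1}\le\psi_l+1$, and
$$\psi_{l+1}-1\le\log_4\big(n\Phi(n)^K\big)\le\psi_l+1\qquad(4^l\le n\le4^{l+1}).$$
Therefore $\liminf\psi_l/l\le\delta$ and $\limsup\psi_l/l\ge-\delta$.

Choose $\delta<\gamma<\min\{\sigma,1\}$. We claim that infinitely many $l$ satisfy
$$|\psi_l|\le\gamma l\quad\text{and}\quad\psi_{l+1}\ge\psi_l-1. \tag{13}$$
Suppose not. For large $l$, the inequality $\psi_l\le\gamma l$ then persists once it holds, because either $\psi_{l+1}<\psi_l-1$ or $\psi_{l+1}<1-\gamma l$. It does hold for arbitrarily large $l$. From then on, $\psi_l+\gamma l$ decreases whenever it is nonnegative, and otherwise rises by at most $2$. It is thus bounded above, which contradicts $\limsup\psi_l/l\ge-\delta$.

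For large $l$ satisfying (13), Proposition 7 with $m=4^l$ gives $R^\pi(m)\ge cm^{-\gamma}\ge m^{-\sigma}$.

*Case 2: $\delta=1$.* Use the queue with $K=1$, $b=1/4$ and constant arrival probability $1/2$. From state $0$, sleeping is better by $1/4$ at horizon $m+1$. Listening first is better by $1/8$ at horizon $m+2$. So $R^\pi(m)\ge1/(16(m+2))$, which suffices because $\sigma>1$.

*Case 3: $\liminf\alpha_n=0$.* Take an initial state and two absorbing states, good and bad. The good state pays $1$, and all other rewards are $0$. In the initial state one may wait or try to leave. An attempt at time $i$ succeeds with probability $1/2$. It then leads to the bad state with probability $\Phi(i)$, and otherwise to the good state.

If $\pi$ has left by time $2m$ with probability at most $1/2$, it loses at least $m/2-o(m)$ at horizon $2m$. Otherwise it reaches the bad state with probability at least $\Phi(2m)/2$. On the other hand, waiting until time $\sqrt n$ shows that $J^*/n\to1$ as $n\to\infty$. So $R^\pi(m)\ge\Phi(2m)/2$ for large $m$, and this exceeds $m^{-\sigma}$ infinitely often. ∎

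**Comments on Theorem 3.** Theorems 2 and 3 determine the optimal exponent for every schedule. Knowledge of the future and unlimited computation do not improve it. If $\Phi(n)\asymp n^{-1/K}$, Proposition 7 says more: along a sequence of starting times, the regret of every policy stays bounded away from zero. Indeed, $\psi_l$ is then bounded, so $\psi_{l+1}\ge\psi_l-1$ infinitely often.

### 4.3 Value Iteration at a Resonance

At a resonance, the online policy can fail even against a stationary competitor.

**Theorem 4 (Main Result 4).** *Suppose that, for an integer $K\ge1$,*
$$\sup_n n\Phi(n)^K<\infty\qquad\text{and}\qquad\sum_n\Phi(n)^K=\infty.$$
*For every $b\in(0,1)$ there is $\varepsilon>0$ with the following property. From the empty buffer, the online policy with $\omega=1$ and $v_0=0$ earns exactly $b$ in every period. Always listening has long-run average reward $1$.*

*Proof.* Put $\Delta_n(s)=(v_n(s)-v_n(0))^+$. Since $v_{n+1}(0)\ge b+v_n(0)$, equation (4) gives
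$$\Delta_n(K)\le n,\qquad\Delta_{n+1}(s)\le\tfrac12\Delta_n(s)+p_n\Delta_n(s+1)\quad(1\le s<K).$$
We have $p_n\le C\varepsilon(n+1)^{-1/K}$. Downward induction on $s$ yields
$$\Delta_n(s)\le C\varepsilon^{K-s}(n+1)^{s/K},$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$ it follows that $p_n\Delta_n(1)\le C\varepsilon^K<b$ for all $n$. So the online policy always sleeps at state $0$.

Now split time into blocks of length $K$. The probabilities that a block consists entirely of arrivals have a divergent sum. By the Borel–Cantelli lemma, a receiver that always listens reaches state $K$ almost surely. ∎

**Comments on Theorem 4.** The theorem applies to $\Phi(n)=1/(n+1)$, the schedule of the discrete-time example in [1]. It also applies to the usual estimation rate $\Phi(n)\asymp n^{-1/2}$. There is no conflict with the bounds in [1], because the limit $P_f$ of our queue is multichain.

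## 5 Conclusions and Future Work

One Value Iteration step per period attains the optimal regret exponent $\delta(\Phi)$ over all finite adiabatic MDPs. This exponent measures how far the elapsed time stays from the time scales $\Phi(n)^{-j}$.

Our constants depend on the model, and we do not determine subpolynomial factors. In particular, when $\delta(\Phi)=0$, Theorem 3 rules out a universal polynomial rate but does not always decide whether the regret tends to zero. We conjecture that it does so in every MDP exactly when each integer $K\ge1$ satisfies either $\sum_n\Phi(n)^K<\infty$ or $n\Phi(n)^K\to\infty$.

## Appendix A: Proof of the Coin Bound

Choose an integer $L=O(\log2n)$ with $2^L\ge2Nn^N$. We prove the following statement by induction on $j=0,\dots,N$.

*Let $Z$ be adapted, with $Z_0$ constant and $|Z_{i+1}-Z_i|\le2$. Let $\tau$ be a stopping time with $1\le\tau\le n$. Suppose there are deterministic sets $\mathcal V_i$ of at most $j$ points such that $Z_i\in\mathcal V_i$ whenever $0<i<\tau$. Put $\nu=\mathbb E|Z_\tau-Z_0|+\mathbb E\sum_{i<\tau}|\theta_i|$. Then*
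$$\mathbb E\sum_{i<\tau}|Z_{i+1}-Z_i|\le(CL)^j\nu+\varepsilon_j,\qquad\varepsilon_j=2jn^j2^{-L}. \tag{14}$$

Proposition 1 is the case $j=N$, $\tau=\ell$. If $j=0$, then $\tau=1$ and (14) is immediate. For the inductive step, translate so that $Z_0=0$, and freeze $Z$ after $\tau$. The process $|Z_i|+\sum_{i'<i}|\theta_{i'}|$ is a submartingale. In particular, the step $i=0$ contributes at most $\nu$.

**Phases.** Steps with $\Pr(\tau>i)\le2^{-L}$ contribute at most $2n2^{-L}$ in total. Divide the other indices $i\ge1$ into at most $L$ intervals, according to the integer $q$ for which $2^{-q-1}<\Pr(\tau>i)\le2^{-q}$.

Fix one such phase $t\le i<t'$. Let $\mathbb E'$ denote expectation conditional on $\{\tau>t\}$, and put
$$\beta=\mathbb E'|Z_{t'}|+\mathbb E'\sum_{t\le i<t'}|\theta_i|.$$
The submartingale property gives $\Pr(\tau>t)\beta\le\nu$. It also gives $\mathbb E'|Z_\rho|\le\beta$ for every stopping time $\rho\in[t,t']$.

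**Curves of small variation.** Let $I_i(p)$ be the integral over $[0,p]$ of the conditional quantile function of $Z_i$. Equivalently,
$$I_i(p)=\min\{\mathbb E'[\xi Z_i]:0\le\xi\le1,\ \mathbb E'\xi=p\}.$$
A minimizer can be chosen to be a function of $Z_i$. Using it at time $i+1$ gives $I_{i+1}(p)\le I_i(p)+\mathbb E'|\theta_i|$. Since $|I_i(p)|\le\beta$, the sequence $I_i(p)$ has total variation at most $4\beta$ on $[t,t']$.

For $u=1,\dots,4N$, define the deterministic curve
$$m_i^u=4N\Big(I_i\big(\tfrac u{4N}\big)-I_i\big(\tfrac{u-1}{4N}\big)\Big).$$
Each curve has size and total variation $O(\beta)$.

At each time in the phase, the conditional probability of $\tau>i$ exceeds $1/2$. So some point of $\mathcal V_i$ has conditional probability greater than $1/(2N)$. The quantile function equals this point throughout one of the $4N$ intervals. Thus *at least one curve passes through a point of $\mathcal V_i$.*

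**Excursions.** Cut $[t,\tau\wedge t']$ at every time when $Z$ lies on a curve. This gives stopping times $t=\rho_0\le\rho_1\le\cdots$ and at most $t'-t$ nonempty pieces. Strictly inside a piece, $Z_i$ belongs to a deterministic set of at most $j-1$ points. Applying (14) conditionally to each piece gives
$$\mathbb E'\sum_{t\le i<t'}|Z_{i+1}-Z_i|\le(CL)^{j-1}\Big(\mathbb E'\sum_l|Z_{\rho_{l+1}}-Z_{\rho_l}|+\beta\Big)+(t'-t)\varepsilon_{j-1}. \tag{15}$$

The first piece contributes at most $2\beta$ to the sum over $l$. Every other nonempty piece starts on a curve. For fixed $u$, the process
$$W_i=|Z_i-m_i^u|+\sum_{t\le i'<i}\big(|\theta_{i'}|+|m^u_{i'+1}-m^u_{i'}|\big)$$
is a nonnegative submartingale with $\mathbb E'W_{t'}=O(\beta)$. If a piece starts on curve $u$, then
$$|Z_{\rho_{l+1}}-Z_{\rho_l}|\le W_{\rho_{l+1}}-W_{\rho_l}.$$
Over every other piece, the increment of $W$ has nonnegative conditional expectation. Hence the pieces starting on curve $u$ contribute at most $\mathbb E'W_{t'}$.

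Summing over $u$, the large parenthesis in (15) is $O(\beta)$, with a constant depending only on $N$. Multiply by $\Pr(\tau>t)$ and sum over the phases. Since $2n2^{-L}+n\varepsilon_{j-1}\le\varepsilon_j$, this proves (14). ∎

## Appendix B: Proofs of the Orbit Estimates

**Proof of Proposition 3.** Put $D=\max_{i,j\le\ell}\|x_i-x_j\|$ and $w_i=x_{i+1}-x_i$. It suffices to prove
$$\|w_\ell\|\le C\Lambda D/\ell\qquad(\ell\ge1), \tag{16}$$
since we can apply this to initial segments and sum.

Let $d_i$ be a maximizing rule at $x_i$, and let $Q_i=P^{d_i}$. Consider their backward chain from $s$. Put $\bar x=\ell^{-1}\sum_{i<\ell}x_i$. Convexity gives $T\bar x\le\bar x+D/\ell$, so
$$(x_{i+1}-\bar x)-Q_i(x_i-\bar x)=r^{d_i}+Q_i\bar x-\bar x\le D/\ell.$$
Proposition 2, applied to $x_i-\bar x$, gives
$$\sum_{j<\ell}\mu_{j+1}|w_j|\le2\Lambda D. \tag{17}$$

Since $Q_iw_i\le w_{i+1}\le Q_{i+1}w_i$, every $j<\ell$ satisfies
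$$w_{\ell-1}(s)\le\mu_{j+1}w_j,\qquad w_\ell(s)\ge\mu_jw_j. \tag{18}$$
The first inequality and (17) give $\max w_\ell\le\max w_{\ell-1}\le2\Lambda D/\ell$.

For the lower bound, note that $\mu_j\ge\kappa\mu_{j+1}$. So all terms on the left of
$$\sum_{j<\ell}\sum_{s'\in S}\log\frac{\mu_j(s')+1/\ell}{\kappa(\mu_{j+1}(s')+1/\ell)}\le N\ell\log\frac1\kappa+N\log(\ell+1)$$
are nonnegative. The inequality itself follows by telescoping. Hence $\mu_j\le C(\mu_{j+1}+1/\ell)$ for at least half of the indices $j$.

By (17), one of these indices also has $\mu_{j+1}|w_j|\le4\Lambda D/\ell$. As $\|w_j\|\le D$, it satisfies $\mu_j|w_j|\le C\Lambda D/\ell$. The second inequality in (18) now proves (16). ∎

**Proof of Proposition 4.** Let $d_i$ attain $T_ix_i$. Let $Q_i$ be the transition matrix of $d_i$ in the *primed* model, and consider the backward chain of the $Q_i$ from $s$. Put
$$\xi_i=(P_i^{d_i}-Q_i)x_i,\qquad W=\sum_{i<\ell}\mathbb E|x_i(Y_i)-x_i(Y_{i+1})|.$$
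The rows of $P_i^{d_i}-Q_i$ sum to zero, and $|P_i^{d_i}-Q_i|\le2\eta Q_i$. Hence $\sum\mu_{i+1}|\xi_i|\le2\eta W$. Also,
$$x_{i+1}-Q_ix_i=-c_i^{d_i}+\xi_i.$$
Proposition 2 gives $W\le\Lambda(D+2\eta W)$, so $W\le2\Lambda D$. Telescoping the last display gives $\sum\mu_{i+1}c_i^{d_i}\le2D+2\eta W\le3D$.

Using $d_i$ in the primed maximum, we obtain
$$x_{i+1}-x'_{i+1}\le Q_i(x_i-x_i')+2\eta c_i^{d_i}+\xi_i.$$
Therefore $x_\ell(s)-x'_\ell(s)\le6\eta D+4\eta\Lambda D\le10\eta\Lambda D$. The same holds at every earlier time, so $x_i'\ge-4D$. Since the costs are nonnegative, also $x_i'\le D$. We may now exchange the two models, with $4D$ in place of $D$. ∎

**Proof of Proposition 5.** Rescale the vectors and the costs so that $D=1$. Divide the operators greedily into at most $1+4\Lambda\sum\eta_i$ consecutive groups, within each of which the $\eta_i$ sum to at most $1/(4\Lambda)$. It suffices to bound the length of the orbit over one group by $Cn^\varepsilon$, for every $\varepsilon>0$.

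For a block $B=[p,q]$ in this group, put
$$\operatorname{osc}(B)=\max_{i,j\in B}\|z_i-z_j\|,\qquad\varepsilon_B=\sum_{p\le i<q}\|e_i\|+80\Lambda\sum_{p\le i<q-1}\eta_i.$$
Over any partition into consecutive blocks, $\sum_B\varepsilon_B\le21$.

Start an orbit of $T_p,\dots,T_{q-1}$ at $z_p$, without the errors $e_i$. It stays within $\sum_{p\le i<q}\|e_i\|$ of $z$, so its norm is at most $2$. By Proposition 4, the orbit $x'$ of the *fixed* operator $T_p$, started at $z_p$, stays within $\varepsilon_B$ of $z$ on $B$. By Proposition 3, the length of $x'$ on $B$ is at most $\Lambda'(\operatorname{osc}(B)+2\varepsilon_B)$.

If $B$ is divided into at most $\zeta$ consecutive blocks $B'$, it follows that
$$\sum_{B'}\operatorname{osc}(B')\le\Lambda'\big(\operatorname{osc}(B)+2\varepsilon_B\big)+2\zeta\varepsilon_B. \tag{19}$$

Fix an integer $u>1/\varepsilon$ and put $\zeta=\lceil n^{1/u}\rceil$. After $u$ rounds of subdivision into nearly equal parts, every block is a single step. Let $\Omega_j$ be the sum of the oscillations after $j$ rounds. By (19),
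$$\Omega_0\le2,\qquad\Omega_{j+1}\le\Lambda'\Omega_j+42(\Lambda'+\zeta).$$
The length of the orbit over the group is $\Omega_u\le C(1+\Lambda')^u\zeta\le Cn^\varepsilon$. ∎
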